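# Boolean Computation in Superposition – Tight Width Bounds via Local Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

A layer of $N$ neurons can apply nearly $N^2$ unrelated Boolean operations to features held in superposition, provided that few features are active at once. Known constructions lose capacity as the number $k$ of active features grows, whereas the known lower bounds for this problem count parameters and do not depend on $k$. We prove that the loss is unavoidable for robust networks, and determine its size. A network of constant depth with bounded spectral norms needs width $\tilde\Omega(\sqrt{mk})$ to apply $m$ Boolean operations with any constant advantage over guessing, however its weights are chosen. This holds for the usual smooth activations, and for ReLU or any other Lipschitz activation if the neurons are slightly noisy. One hidden layer attains the bound up to logarithmic factors. Our main tool is a covering estimate: on a ball of squared radius $\rho\ge1$, the increments of such networks can be described by $\tilde O(N\rho)$ bits.

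## 1 Introduction

Neural networks appear to represent many more features than they have neurons. The superposition hypothesis [7] explains this through sparsity. Each feature is an atom of an overcomplete dictionary, and only $k$ atoms take part in any one activation vector. Storing features in this way is cheap. A dimension of order $k\log m$ suffices for $m$ features [3], and $\tilde\Theta(k^2)$ is the right order if they must be read by linear probes [8]. A network must also compute with its features, and this is far more expensive.

Hänni, Mendel, Vaintrob and Chan [11] emulate sparse Boolean circuits of width $m$ with $\tilde O(m^{2/3})$ neurons times a polynomial in $k$. Adler and Shavit [1] reach $O(\sqrt m\log m)$ for constant $k$, at the cost of a factor exponential in $k$ in general. They also prove the lower bound $\Omega(\sqrt{m\log m})$ for weights of constant precision, and conclude that the number of parameters is a good estimate of the number of computable features. Their bound counts bits, so it is the same whether two features are active or a million. Interference calculations for particular random constructions point to a width of about $\sqrt{mk}$ [13], but they do not exclude a better network. In particular, nonlinear layers can remove interference, as they do in compressed sensing. Does the capacity of a network really fall as more features become active?

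We answer this question for networks that are robust to perturbations. Their weight matrices have bounded spectral norms, as in Parseval networks [4], and their neurons are either smooth or slightly noisy. At any constant depth, the width that such a network needs is
$$N=\tilde\Theta\big(\sqrt{mk}\big).$$
Equivalently, each of the $N^2$ weights of a dense layer holds only $\tilde O(1/k)$ usable bits. The lower bound concerns Boolean operations, allows a constant error rate, and holds for every dictionary. It places no condition on how the weights are found.

The proof fixes one input and changes one feature at a time. The responses to these changes reveal all the stored operations, yet the changed inputs stay in a ball of squared radius about $N/k$. We show that the network has a description of $\tilde O(N^2/k)$ bits on that ball. Existing covering bounds for deep networks do not give this. Our description builds on the randomized compression of Daniely and Granot [5], and adds a way of keeping the compression noise as weak as the signal.

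We should be clear about the scope. The factors hidden in $\tilde\Omega$ are polynomial in the spectral norm and the inverse noise level, with a degree proportional to the depth. We do not prove the bound for noiseless ReLU networks or for unrestricted weights.

Section 2 defines the task and the networks. Section 3 treats one linear layer and explains why depth is an obstacle. Section 4 gives the covering estimate and the lower bounds, Section 5 gives the matching network, and Section 6 concludes. All proofs are in the appendices.

## 2 Background and problem setup

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The letter $C$ denotes absolute constants whose value may change, and $\log$ is in base 2.

### 2.1 Sparse features and the look-up task

There are $m=kR\ge 2$ features, divided into $k$ groups of size $R$. An input $\mathbf j=(j_1,\dots,j_k)$ is uniform on $[R]^k$ and activates one feature in each group. It reaches the network as the superposition
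$$X(\mathbf j)=\sum_{q=1}^k d_{q,j_q}\in\mathbb R^N,\qquad \mathbb E|X-\mathbb EX|^2\le N. \tag{1}$$
The dictionary $\{d_{q,i}\}$ is arbitrary. The inequality only fixes the scale, so that an average coordinate has variance at most one. A table $\theta\in\{\pm1\}^m$ attaches a bit to every feature, and the network must report the bits of the active features.

**Definition 1 (Look-up scheme).** A scheme consists of a dictionary satisfying (1), probes $u_q(\mathbf j)\in\mathbb R^N$ of norm at most one, and a network $F_\theta:\mathbb R^N\to\mathbb R^N$ for every table $\theta$. The dictionary and the probes do not depend on $\theta$. The accuracy of the scheme is
$$\mathbb P\Big(\theta_{q,j_q}\,\big\langle u_q(\mathbf j),F_\theta(X(\mathbf j))\big\rangle\ge\tfrac12\Big),$$
where $\theta$, $\mathbf j$ and $q$ are uniform and independent. The probability includes any noise in the network.

Guessing has accuracy $1/2$. The map $\theta\mapsto F_\theta$ is unrestricted, and every layer may depend on the table.

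The task is contained in both problems studied in [1], permutations and pairwise ANDs. Give each feature $t$ two outputs $(t,+)$ and $(t,-)$, and let $\theta_t$ decide which of them is triggered by $t$. For ANDs, this is done by pairing $t$ with an input that is always on or with one that is always off. Suppose each output is read to within $1/4$ by a fixed unit probe. Then half the difference of the two probes reads $\theta_t$ with margin $1/4$, and a final layer of gain 2 restores the margin $1/2$.

### 2.2 Robust networks

A function $\sigma$ is *$B$-regular*, where $B\ge1$, if
$$|\sigma^{(n)}(a)|\le n!\,B^n\qquad\text{for all } n\ge1 \text{ and } a\in\mathbb R.$$
This is the strong boundedness condition of [5]. By Cauchy's estimate, it holds whenever $\sigma'$ is bounded and holomorphic in a strip around the real axis. The identity, sigmoid, tanh, softplus, SiLU and GELU are all regular with a constant $B$.

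**Definition 2 (Regular and noisy networks).** A network of width $N$, depth $L$ and norm $K\ge1$ computes $h^0=x$ and
$$a^\ell=W_\ell\,(h^0,\dots,h^{\ell-1})+b_\ell,\qquad h^\ell_i=\sigma_{\ell,i}(a^\ell_i),\qquad 1\le \ell\le L,$$
and outputs $h^L$. Each layer has at most $N$ neurons, and $\|W_\ell\|\le K$.

- The network is *$B$-regular* if every $\sigma_{\ell,i}$ is $B$-regular.
- It is *$\tau$-noisy*, where $0<\tau\le1$, if its last layer is affine and every hidden neuron outputs $\sigma_{\ell,i}(a_i^\ell+\tau Z)+\tau Z'$. Here $\sigma_{\ell,i}$ is any 1-Lipschitz function, and $Z,Z'$ are independent standard Gaussians, drawn separately for each neuron.

Skip connections and arbitrary biases are allowed. The weights are real numbers, and even the activation functions may depend on the table.

## 3 First steps: a single linear layer

The origin of the factor $\sqrt k$ is easiest to see without nonlinearities.

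**Theorem 3 (Look-up by a Linear Layer).** *Suppose that the atoms of each group have mean zero, that $u_q(\mathbf j)$ depends only on the feature $(q,j_q)$, and that $F_\theta(x)=W_\theta x$ with $\|W_\theta\|\le K$. Then*
$$\mathbb E\big[\theta_{q,j_q}\langle u_q(\mathbf j),F_\theta(X(\mathbf j))\rangle\big]\le \frac{KN}{\sqrt{mk}}.$$

The $k$ active features share an energy of $N$, so each receives $N/k$. A matrix with squared Frobenius norm of order $N$, acting on signals of energy $N/k$, can fit about $N\cdot N/k$ labels with a constant margin.

One would like to repeat this estimate in each layer of a deep network. A description of $W_1$ with $\tilde O(N^2/k)$ bits predicts the response of every neuron to one feature up to a small constant. Summed over the neurons, however, these errors can have energy of order $N$, against a signal of energy $N/k$. The second layer then receives mostly compression noise, and describing its action on that noise costs $N^2$ bits. The whole gain is lost after one layer.

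## 4 Width bounds for deep networks

### 4.1 Local compression

The next theorem shows that this loss can be avoided.

**Theorem 4 (Local Compression of Regular Networks).** *Let $\rho\ge1$ and $0<\varepsilon\le1$. Fix points $x_0,x_1,\dots,x_M$ with $|x_t-x_0|^2\le\rho$, and vectors $u_1,\dots,u_M$ of norm at most one. Put $Q=2BKL\log(2MN/\varepsilon)$. There is a set $\mathcal C\subset\mathbb R^M$ with*
$$\log|\mathcal C|\le Q^{CL}\,\frac{N\rho}{\varepsilon^2}$$
*such that every $B$-regular network $F$ of width $N$, depth $L$ and norm $K$ satisfies, for some $f\in\mathcal C$,*
$$\max_{1\le t\le M}\big|\langle u_t,F(x_t)-F(x_0)\rangle-f_t\big|\le\varepsilon .$$

For comparison, let $B,K,L,\varepsilon$ be constants and ignore logarithms. The spectrally normalized bound of [2] is of order $N^2\rho$ for this class. The bound of [5], stated for inputs in $[-1,1]^N$, is of order $N^2$. Bounds based on products of Frobenius norms [10] pay a factor $N$ per layer. They give $N\rho$ for one hidden layer and a scalar output, a case studied further in [6, 14]. To our knowledge, the order $N\rho$ is new for deeper networks.

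The proof separates each neuron's response into its linearization at $x_0$ and a remainder. The linear part is never compressed where it arises. It is absorbed into the weights of the later layers. The remainder is quadratically small when the response is small, so a neuron that responds at level $2^{-j}$ needs to be described to precision $2^{-j}$ with probability only $4^{-j}$. All levels then have the same expected cost. Soft thresholding makes a neuron contribute nothing at levels that are too coarse for it. As a result, the energy of the compression noise stays proportional to $\rho$ rather than to $N$.

We take the framework of unbiased descriptions, and their passage through Taylor series using independent copies, from [5]. Randomized telescoping over precisions is the multilevel Monte Carlo method [9, 16], and a related chaining device is used for shallow networks in [6]. The shrinkage property of soft thresholding is classical [17], and thresholding is used to limit the propagation of noise through layers in [15].

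### 4.2 Lower bounds

**Theorem 5 (Width of Regular Networks).** *Suppose that a look-up scheme has accuracy at least $\frac12+\gamma$, and that its networks are $B$-regular of width $N$, depth $L$ and norm $K$. Then*
$$N\ \ge\ \frac{\gamma^2\sqrt{mk}}{(2BKL\log m)^{CL}}.$$

ReLU is not regular. However, a noisy neuron has the same law as a noiseless neuron with a random analytic activation, namely its quantile function. Since Theorem 5 allows a different activation in each neuron, it extends to this case.

**Theorem 6 (Width of Noisy Networks).** *Suppose that a look-up scheme has accuracy at least $\frac12+\gamma$, and that its networks are $\tau$-noisy of width $N$, depth $L$ and norm $K$. Then*
$$N\ \ge\ \frac{\gamma^2\sqrt{mk}}{(2KL\tau^{-1}\log m)^{CL}}.$$

For constant $L$ and $\gamma$, and with $K$, $B$ and $1/\tau$ at most polylogarithmic in $m$, both theorems give $N=\tilde\Omega(\sqrt{mk})$. If $k=m^{\Omega(1)}$, they still give $(mk)^{1/2-o(1)}$ at depth $o(\log m/\log\log m)$.

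The bound exceeds parameter counting by a factor of about $\sqrt k$. It also differs from the $k^2$ obstruction for linear probes [8], which is smaller whenever $m\gg k^3$. That obstruction can be removed by nonlinear decoding. Here, a constant number of robust nonlinear layers gains at most a polylogarithmic factor over Theorem 3.

## 5 A matching construction

The restrictions of Definition 2 still allow a network of the optimal width.

**Theorem 7 (Look-up with One Hidden Layer).** *Let $R$ be a power of 4. For every $K\ge1$ and $0<\tau\le1$, there is a look-up scheme of $\tau$-noisy ReLU networks with depth 2, norm $K$ and width $4\sqrt{mk}$, whose accuracy is at least*
$$1-4\,(2/K+3\tau)^2 .$$
*It has one output neuron for each group. The same accuracy is attained by noiseless $(1/\tau)$-regular networks.*

For example, $K=100$ and $\tau=1/100$ give accuracy $0.99$ for all such $m$ and $k$. The construction uses the classical split of an address into a row and a column. Both halves are spread by a Hadamard transform, which keeps the norms bounded and prevents the noise from accumulating.

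At $k=1$ the width is $4\sqrt m$, the order suggested by parameter counting. Robustness alone is therefore not the reason for the larger width in Theorems 5 and 6. The extra factor comes from the features that are active together.

## 6 Conclusions

Up to logarithmic factors, a robust network of constant depth and width $N$ can apply $N^2/k$ Boolean operations in superposition, and no more. The number of parameters overestimates the number of computable features by a factor equal to the sparsity level. The reason is local: a single feature moves the input by a short distance, and a robust network has little freedom on such a neighborhood.

Two limitations remain. Our compression loses a polylogarithmic factor per layer, and we do not know whether the dependence on the depth can be made polynomial. It also needs bounded norms together with smoothness or noise. Whether a ReLU network of small depth can beat $\sqrt{mk}$ on Boolean tables by using exact arithmetic is left open.

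## Appendix A. Proof of Theorem 3: look-up by a linear layer

Write $t=(q,j_q)$ and denote its probe by $u_t$. The atoms of the other groups average to zero, so the expectation in the theorem equals
$$\frac1m\,\mathbb E_\theta\Big\langle W_\theta,\sum_t\theta_t u_td_t^T\Big\rangle\le\frac{K\sqrt N}{m}\Big(\sum_t|d_t|^2\Big)^{1/2}.$$
Here we used $\|W_\theta\|_F\le K\sqrt N$ and the orthogonality of the signs. By (1), $\sum_t|d_t|^2=R\,\mathbb E|X|^2\le RN$. The claim follows from $\sqrt R/m=1/\sqrt{mk}$. ∎

## Appendix B. Proof of Theorem 4: local compression

Pad every layer to exactly $N$ neurons, and set
$$J=\big\lceil\log\big(8(2BK)^LMN/\varepsilon\big)\big\rceil\le CQ .$$
We describe networks by binary strings. The decoder knows the points, the vectors $u_t$ and the numerical parameters of the theorem, but not the network. Strings are concatenated in self-delimiting form, which only affects constants. Since $Q\ge2$, constants can be absorbed into $Q^C$. For a random scalar or vector, $\|Y\|_{L^2}=(\mathbb E|Y|^2)^{1/2}$.

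### B.1 Describing a linear function

**Lemma 8.** *Suppose that the decoder knows vectors $p_1,\dots,p_T$ and a number $\eta>0$. For every vector $w$ there is a string of length at most $C(1+|w|^2/\eta^2)\log(2T)$ from which the decoder computes numbers $y_1,\dots,y_T$ with*
$$|y_s-\langle w,p_s\rangle|\le\eta|p_s|\qquad\text{and}\qquad|y_s|\le|\langle w,p_s\rangle| .$$

*Proof.* Discard zero vectors and rescale so that $|p_s|=1$. We use the perceptron argument. Start from $\hat w=0$. While some $s$ has $|\langle w-\hat w,p_s\rangle|>\eta/2$, add $\pm(\eta/2)p_s$ to $\hat w$, with the sign of that inner product. Each step lowers $|w-\hat w|^2$ by at least $\eta^2/4$, so there are at most $4|w|^2/\eta^2$ steps. The string lists their indices and signs.

At the end, $\langle\hat w,p_s\rangle$ is within $\eta/2$ of $\langle w,p_s\rangle$ for every $s$. Soft thresholding it at level $\eta/2$ gives a number $y_s$ with both properties. ∎

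### B.2 Sketches

Let $H_\ell(t)$ be the value of the stacked vector $(h^0,\dots,h^\ell)$ at $x_t$ minus its value at $x_0$. Put
$$\alpha_\ell=(3BK)^\ell,\qquad e_\ell=(90^2B^2K^2J)^\ell\rho,\qquad\beta_\ell=4\sqrt N\,2^{-J}\big((2BK)^\ell-1\big).$$
Note that $\beta_L\le\varepsilon/2$.

**Definition 9 (Sketch).** Level $\ell$ has a *sketch of length $n$* if there is a decoder with the following property. For every network there are a deterministic matrix $A$ with $\|A\|\le\alpha_\ell$, and a random string of expected length at most $n$, which decodes to vectors $G(1),\dots,G(M)$. For every $t$, the vector $\hat H(t)=AG(t)$ satisfies:

- (a) $|\mathbb E\hat H(t)-H_\ell(t)|\le\beta_\ell$;
- (b) $\operatorname{Cov}\hat H(t)\preceq49J\cdot I$;
- (c) $\mathbb E|G(t)|^2\le e_\ell$ and $\mathbb E|\hat H(t)|^2\le e_\ell$.

The matrix $A$ depends on the network and is *not* given to the decoder. Averaging $p$ independent copies of $G$ preserves (a) and (c), and divides the covariance by $p$. Level 0 has a sketch of length 0, with $A=I$ and $G(t)=x_t-x_0$.

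**Lemma 10.** *Suppose that level $\ell$ has a sketch of length $n$. Fix $0<\eta\le1$ and at most $MN$ pairs $(t,u)$ with $|u|\le1$. Let $W$ be a matrix with $N$ rows and $\|W\|\le K$, unknown to the decoder. Then there is a string of length at most*
$$Q^C\eta^{-2}(n+N\alpha_\ell^2e_\ell)$$
*from which all the numbers $\langle u,W\,\mathbb E\hat H(t)\rangle$ can be computed to within $\eta$.*

*Proof.* Let $\bar G$ be the average of $\lceil49JK^2(4/\eta)^2\rceil$ independent copies of $G$. Then $\langle u,WA\bar G(t)\rangle$ has the desired mean, and its standard deviation is at most $\eta/4$.

Draw $S=\lceil8\ln(4MN)\rceil$ independent copies of $\bar G$. Apply Lemma 8 with precision $\eta/(4\sqrt{e_\ell})$ to the matrix $WA$ and to all the matrices $u\bar G(t)^T$, viewing matrices as vectors. Since $\|WA\|_F^2\le NK^2\alpha_\ell^2$, this takes at most $Q^C\eta^{-2}N\alpha_\ell^2e_\ell$ bits.

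For one pair and one copy, the error of the resulting estimate is at most
$$\big|\langle u,WA\bar G(t)-W\mathbb E\hat H(t)\rangle\big|+\frac{\eta\,|\bar G(t)|}{4\sqrt{e_\ell}} .$$
These upper bounds are independent across the copies. Each has $L^2$ norm at most $\eta/2$, so it exceeds $\eta$ with probability at most $1/4$. By Hoeffding's inequality, the median of the $S$ estimates errs by more than $\eta$ with probability at most $e^{-S/8}\le1/(4MN)$.

Thus all the medians are accurate with probability at least $3/4$. By Markov's inequality, the strings describing the copies have at most twice their expected total length with probability at least $1/2$. Some realization has both properties. ∎

### B.3 Passing through a layer

**Lemma 11.** *If level $\ell<L$ has a sketch of length $n$, then level $\ell+1$ has a sketch of length $Q^C(n+N\alpha_\ell^2e_\ell)$.*

*Proof.* Write $W=W_{\ell+1}$ and $\sigma_i=\sigma_{\ell+1,i}$, and let $a^0$ be the value of $a^{\ell+1}$ at $x_0$. Define
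$$D=\operatorname{diag}\big(\sigma_i'(a_i^0)\big),\qquad\psi_i(y)=\sigma_i(a_i^0+y)-\sigma_i(a^0_i)-D_{ii}\,y .$$
The new block of $H_{\ell+1}(t)$ is $Dy+\psi(y)$, evaluated at $y=WH_\ell(t)$.

Put $\omega=1/(22B)$. Let $\bar G^1,\dots,\bar G^J$ be independent, each the average of $\lceil49JK^2/\omega^2\rceil$ copies of $G$. Set
$$Y^s(t)=WA\bar G^s(t),\qquad\mu(t)=\mathbb EY^s(t),\qquad r_i(t)=\|Y_i^s(t)\|_{L^2}.$$
We usually suppress $t$ from now on. By (b) and (c),
$$\operatorname{Cov}Y^s\preceq\omega^2I,\qquad\sum_ir_i^2\le K^2e_\ell. \tag{2}$$

**Step 1: expansion points.** Lemma 10, applied to the coordinate vectors, gives a fixed string that yields numbers $\mu_i'$ with $|\mu_i'-\mu_i|\le4\omega$ for all $i$ and $t$. Let $c_i=0$ if $|\mu_i'|\le5\omega$. Otherwise let $c_i$ be a multiple of $\omega$ nearest to $\mu'_i$. These numbers are deterministic, and
$$|c_i-\mu_i|\le9\omega,\qquad c_i=0\ \Rightarrow\ r_i\le10\omega,\qquad c_i\ne0\ \Rightarrow\ r_i>\omega\text{ and }|c_i|\le6r_i. \tag{3}$$

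All the $c_i(t)$ lie in a fixed grid of at most $CBK\sqrt{e_\ell}$ points. For every neuron $i$, every grid point $c$ and $0\le \nu\le J$, we record $\psi_i^{(\nu)}(c)/\nu!$, rounded toward zero to a multiple of $2^{-J}$. This takes at most $Q^CNe_\ell$ bits. The rounded coefficients $\kappa_{i\nu}$ at $c=c_i$ satisfy
$$|\kappa_{i0}|\le2B|c_i|,\qquad|\kappa_{i\nu}|\le2B^\nu\ \ (\nu\ge1),\qquad c_i=0\ \Rightarrow\ \kappa_{i0}=\kappa_{i1}=0. \tag{4}$$

**Step 2: an ideal estimate of the remainder.** Let
$$P_i=\sum_{\nu=0}^J\kappa_{i\nu}\prod_{s=1}^\nu(Y_i^s-c_i). \tag{5}$$
By independence, $\mathbb EP_i=\sum_\nu\kappa_{i\nu}(\mu_i-c_i)^\nu$. The Taylor remainder is at most $(9B\omega)^{J+1}\le2^{-J}$, and the rounding contributes at most $2\cdot2^{-J}$. Hence
$$|\mathbb EP_i-\psi_i(\mu_i)|\le3\cdot2^{-J}. \tag{6}$$

Let $v$ be a unit vector. The term of degree $\nu$ in $\langle v,P\rangle$ is affine in each $Y^s$. The Efron–Stein inequality and (2) bound its variance by
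$$\nu\,\omega^2\sum_iv_i^2\kappa_{i\nu}^2(10\omega)^{2(\nu-1)}\le\nu\,(2B\omega)^2\,4^{1-\nu}.$$
Summing the standard deviations over $\nu$ gives at most $8B\omega\le1$, so
$$\operatorname{Cov}P\preceq I. \tag{7}$$

If $c_i=0$, then $\|P_i\|_{L^2}\le\sum_{\nu\ge2}2(Br_i)^\nu\le2Br_i$. If $c_i\ne0$, then $\|P_i\|_{L^2}\le2B|c_i|+2$, and $1=22B\omega\le22Br_i$. In both cases,
$$\|P_i\|_{L^2}\le56Br_i. \tag{8}$$

**Step 3: estimates at several precisions.** The decoder cannot compute $P_i$, because it does not know $WA$. For $0\le j\le J$, apply Lemma 8 with precision $2^{-j}\omega/\sqrt{e_\ell}$ to row $i$ of $WA$ and to the $JM$ vectors $\bar G^s(t)$. Call the resulting string $(i,j)$. Its length is at most $4^jQ^C\alpha_\ell^2e_\ell$. It yields numbers $Y_{ij}^s$ with
$$|Y^s_{ij}-Y_i^s|\le2^{-j}\zeta_s,\qquad|Y^s_{ij}|\le|Y^s_i|,\qquad\text{where }\ \zeta_s=\omega|\bar G^s|/\sqrt{e_\ell}.$$
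Note that $\|\zeta_s\|_{L^2}\le\omega$. Let $P_{ij}$ be the expression (5) with $Y^s_{ij}$ in place of $Y_i^s$. We claim that
$$\|P_{ij}-P_i\|_{L^2}\le2^{-j}\delta_i,\qquad\text{where }\ \delta_i=8B\min(r_i,\omega)\le1. \tag{9}$$

To prove this, put $U_s=|Y^s_i|$ if $c_i=0$, and $U_s=|Y_i^s-c_i|+\zeta_s$ otherwise. Both $|Y_i^s-c_i|$ and $|Y_{ij}^s-c_i|$ are at most $U_s$. When $c_i=0$, this uses the shrinkage property of Lemma 8. Replacing the factors one at a time gives
$$|P_{ij}-P_i|\le2^{-j}\sum_{\nu=1}^J|\kappa_{i\nu}|\sum_{s\le\nu}\zeta_s\prod_{s'\le\nu,\ s'\ne s}U_{s'} .$$
The pairs $(U_s,\zeta_s)$ are independent across $s$.

- If $c_i\ne0$, then $\|U_s\|_{L^2}\le11\omega=1/(2B)$. The sum has $L^2$ norm at most $2B\omega\sum_{\nu\ge1}\nu2^{1-\nu}=8B\omega=\delta_i$.
- If $c_i=0$, then $\|U_s\|_{L^2}=r_i\le10\omega$, and the term $\nu=1$ vanishes by (4). The sum has $L^2$ norm at most $2B\omega\cdot Br_i\sum_{\nu\ge2}\nu2^{2-\nu}=\frac{6}{11}Br_i\le\delta_i$.

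This proves (9).

**Step 4: sampling the precisions.** Draw fresh independent bits $\chi_{ij}$ with $\mathbb P(\chi_{ij}=1)=4^{-j}$. The same bits are used for every $t$. Define
$$\hat\psi_i=P_{i0}+\sum_{j=1}^J4^j\chi_{ij}\,(P_{ij}-P_{i,j-1}).$$
The decoder needs the bits, the strings $(i,0)$, and the strings $(i,j)$ and $(i,j-1)$ whenever $\chi_{ij}=1$. Their expected total length is at most $Q^CN\alpha_\ell^2e_\ell$.

Given $\bar G^1,\dots,\bar G^J$, the variables $\hat\psi_i-P_{iJ}$ are independent across $i$ and have mean zero. By (9),
$$\mathbb E(\hat\psi_i-P_{iJ})^2\le\sum_{j=1}^J4^j\,(3\cdot2^{-j}\delta_i)^2=9J\delta_i^2 .$$
Their covariance matrix is therefore at most $9J\cdot I$. Also, $\sum_i\mathbb E(P_{iJ}-P_i)^2\le N4^{-J}\le1$.

Now write $\hat\psi_i=P_i+(P_{iJ}-P_i)+(\hat\psi_i-P_{iJ})$. Using (2) and (6)–(9), we obtain
$$|\mathbb E\hat\psi-\psi(\mu)|\le4\sqrt N\,2^{-J},\qquad\operatorname{Cov}\hat\psi\preceq(2+3\sqrt J)^2I,\qquad\|\hat\psi\|_{L^2}\le88BK\sqrt{Je_\ell}. \tag{10}$$
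The last bound does not grow in proportion to $\sqrt N$, which is the purpose of the construction.

**Step 5: the new sketch.** Put
$$G'=\begin{pmatrix}\bar G^1\\ \hat\psi\end{pmatrix},\qquad A'=\begin{pmatrix}A&0\\ DWA&I\end{pmatrix},\qquad\hat H'=A'G'=\begin{pmatrix}A\bar G^1\\ DY^1+\hat\psi\end{pmatrix}.$$
Since $\|D\|\le B$, we have $\|A'\|\le\alpha_{\ell+1}$. We check the three conditions of Definition 9.

- The map $y\mapsto Dy+\psi(y)$ is $B$-Lipschitz. By (10), the bias of $\hat H'$ is at most $(1+BK)\beta_\ell+4\sqrt N2^{-J}\le\beta_{\ell+1}$.
- The standard deviation of $\hat H'$ in any unit direction is at most $1+1+(2+3\sqrt J)\le7\sqrt J$.
- Both $G'$ and $\hat H'$ have $L^2$ norm at most $90BK\sqrt{Je_\ell}=\sqrt{e_{\ell+1}}$.

The new string consists of at most $Q^C$ independent copies of the old string, together with the strings of Steps 1 and 4. This gives the stated length. ∎

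### B.4 Completing the proof

We have $\alpha_\ell^2e_\ell\le Q^{CL}\rho$ for all $\ell\le L$. By Lemma 11 and induction, level $L$ has a sketch of length $Q^{CL}N\rho$.

Apply Lemma 10 to the pairs $(t,u_t)$, with $\eta=\varepsilon/2$ and with $W$ the projection onto the last layer. Since $\beta_L\le\varepsilon/2$, a string of length at most $Q^{CL}N\rho/\varepsilon^2$ determines all the numbers $\langle u_t,F(x_t)-F(x_0)\rangle$ to within $\varepsilon$. Let $\mathcal C$ be the set of decodings of all such strings. ∎

## Appendix C. Proof of Theorem 5: width of regular networks

We may assume $N\le m$, since $\sqrt{mk}\le m$. Put $Q=2BKL\log m$ and $\rho=\max\{1,\,2N/(\gamma k)\}$.

Draw a uniform input $\mathbf j^0$, independently of $\theta$, and let $x_0=X(\mathbf j^0)$. For each feature $t=(q,i)$, let $\mathbf j^t$ be $\mathbf j^0$ with its $q$-th entry replaced by $i$. Set $x_t=X(\mathbf j^t)$ and $u_t=u_q(\mathbf j^t)$.

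If $t$ is uniform, then so is the pair $(\mathbf j^t,q)$. The accuracy is therefore the expected fraction of features $t$ with $\theta_t\langle u_t,F_\theta(x_t)\rangle\ge1/2$. Moreover, the groups are independent, so (1) gives
$$\mathbb E|x_t-x_0|^2=\frac2k\,\mathbb E|X-\mathbb EX|^2\le\frac{2N}k .$$
Let $T=\{t:|x_t-x_0|^2\le\rho\}$. By Markov's inequality, $\mathbb E(m-|T|)\le\gamma m$.

Fix $\mathbf j^0$, and apply Theorem 4 to the points indexed by $T$ with $\varepsilon=1/4$. Let $\mathcal S$ be the set of sign vectors
$$\big(\operatorname{sign}(f_t+\langle u_t,z\rangle)\big)_{t\in T},\qquad f\in\mathcal C,\ z\in\mathbb R^N,$$
with the convention $\operatorname{sign}(0)=-1$. For fixed $f$, these come from a translate of a linear space of dimension at most $N$. They have VC dimension at most $N$, so by Sauer's lemma there are at most $(m+1)^N$ of them. Hence
$$\ln|\mathcal S|\le Q^{CL}N\rho,$$
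and $\mathcal S$ does not depend on $\theta$.

For each table, choosing $z=F_\theta(x_0)$ shows that some $s\in\mathcal S$ agrees with $\theta$ at every $t\in T$ where the network has margin $1/2$. For uniform $\theta$, the maximal inequality for sub-Gaussian variables gives
$$\mathbb E_\theta\max_{s\in\mathcal S}\#\{t\in T:s_t=\theta_t\}\le\frac{|T|}2+\sqrt{\frac{m\ln|\mathcal S|}2}.$$
Count every feature outside $T$ as correct, and average over $\mathbf j^0$. This yields
$$\frac12+\gamma\le\frac12+\frac\gamma2+\sqrt{\frac{Q^{CL}N\rho}{2m}},$$
so $N\rho\ge\gamma^2m/(2Q^{CL})$. If $\rho=1$, the claim follows from $m\ge\sqrt{mk}$. Otherwise $N^2\ge\gamma^3mk/(4Q^{CL})$, which also implies it. ∎

## Appendix D. Proof of Theorem 6: width of noisy networks

**Lemma 12.** *Let $\sigma$ be 1-Lipschitz, $0<\tau\le1$, $0<p_0\le1/4$ and $U\in[p_0,1-p_0]$. Let $T_U(a)$ be the $U$-quantile of $\sigma(a+\tau Z)+\tau Z'$. Then $T_U$ is $B$-regular with $B=C\tau^{-1}\ln^{3/2}(1/p_0)$.*

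*Proof.* Replacing $\sigma$ by $a\mapsto\sigma(\tau a)/\tau$ reduces the claim to $\tau=1$. Let
$$\Psi(y,a)=\mathbb P\big(\sigma(a+Z)+Z'\le y\big),$$
which is continuous and strictly increasing in $y$. Fix $a$, and let $y=T_U(a)$. Shifting the two Gaussians gives
$$\Psi(y+\eta,a+\xi)=\mathbb E\big[\mathbf 1\{\sigma(a+Z)+Z'\le y\}\,\Lambda\big],\qquad\Lambda=e^{\xi Z-\eta Z'-(\xi^2+\eta^2)/2}.$$
The right side is entire in $(\eta,\xi)$, and $\mathbb E\Lambda=1$. Put $p=\min(U,1-U)$ and
$$g(\eta,\xi)=\frac{\Psi(y+\eta,a+\xi)-U}{p}=\pm\big(\mathbb E[\Lambda\mid\mathcal E]-1\big),$$
where $\mathcal E$ is the event in the indicator or its complement, whichever has probability $p$.

Let $s=\ln(1/p_0)\ge1$ and $\lambda=s^{-1/2}$. For complex $\eta,\xi$ with $|\eta|,|\xi|\le\lambda$, Hölder's inequality gives
$$\mathbb E\big[|\Lambda|\,\big|\,\mathcal E\big]\le p^{-1/s}\|\Lambda\|_{L^s}\le e\cdot e^{s\lambda^2+\lambda^2}\le e^3 .$$
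Hence $|g|\le22$ on this polydisc. Also $g(0,0)=0$.

The variable $\sigma(a+Z)+Z'$ is a $\sqrt2$-Lipschitz function of $(Z,Z')$. The Gaussian isoperimetric inequality [12] therefore gives, for real $\eta\ge0$,
$$\Psi(y+\eta,a)\ge\Phi\big(\Phi^{-1}(U)+\eta/\sqrt2\big),$$
where $\Phi$ is the standard Gaussian distribution function. The function $\Phi'\circ\Phi^{-1}$ is concave, so $\Phi'(\Phi^{-1}(U))\ge\sqrt{2/\pi}\,p$. It follows that $g_1:=\partial_\eta g(0,0)\ge1/2$.

Set $\eta_0=\lambda^2/176$ and $\xi_0=\lambda\eta_0/176$. For $|\eta|=\eta_0$ and $|\xi|<\xi_0$, Cauchy's estimates and the Schwarz lemma give
$$|g(\eta,\xi)-g_1\eta|\le\frac{44\eta_0^2}{\lambda^2}+\frac{44|\xi|}\lambda<\frac{\eta_0}2\le|g_1\eta| .$$
By Rouché's theorem, $g(\cdot,\xi)$ has exactly one zero $\eta(\xi)$ in $|\eta|<\eta_0$. This zero is simple, so it depends holomorphically on $\xi$. For real $\xi$ it is real, by conjugation symmetry, and hence equals $T_U(a+\xi)-T_U(a)$. Cauchy's estimate now gives $|T_U^{(n)}(a)|\le n!\,\xi_0^{-n}$ for all $n\ge1$. ∎

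*Proof of Theorem 6.* We may assume $N\le m$ and $\gamma\ge1/m$, since the claim is trivial otherwise.

Give each hidden neuron an independent uniform variable $U\in(0,1)$, and replace its noisy activation by the corresponding $T_U$. For every table and every input, this leaves the law of the output unchanged. The accuracy is thus the average, over the $U$'s, of the accuracies of noiseless schemes.

Let $p_0=\gamma/(4NL)$. With probability at least $1-\gamma/2$, all the $U$'s lie in $[p_0,1-p_0]$. Some such choice therefore has accuracy at least $\frac12+\frac\gamma2$. By Lemma 12, its networks are $B$-regular with
$$B\le C\tau^{-1}(L\log m)^{3/2}.$$
Theorem 5 completes the proof. ∎

## Appendix E. Proof of Theorem 7: look-up with one hidden layer

Each group has its own block of neurons, so we describe one block. Let $r=\sqrt R$. View the group's table as an $r\times r$ sign matrix $\Theta$, and its input as a pair $(\alpha,\beta)\in[r]^2$. Let $H$ be an $r\times r$ Hadamard matrix with columns $H_\alpha$.

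The atom of $(\alpha,\beta)$ is $(H_\alpha,H_\beta)$ in this block and zero elsewhere. Then $|X|^2=2kr$, so (1) holds with $N=4kr=4\sqrt{mk}$. Put $V=r^{-3/2}H\Theta H^T$ and $y=VH_\beta=r^{-1/2}H\Theta e_\beta$. Then
$$r^{-1/2}\langle H_\alpha,y\rangle=\Theta_{\alpha\beta}. \tag{11}$$

**The network.** Let $\kappa=K/2$. Obtain $V'$ from $V$ by lowering every singular value above $\kappa$ to $\kappa$, and put $y'=V'H_\beta$ and $s=H_\alpha$. For each $i\in[r]$, use four ReLU neurons with inputs $\pm(y_i'+\kappa s_i)$ and $\pm(y_i'-\kappa s_i)$. Let $\xi_i$ be half the sum of the first pair minus half the sum of the second pair. Without noise,
$$\xi_i=\tfrac12\big(|y_i'+\kappa s_i|-|y_i'-\kappa s_i|\big)=s_i\operatorname{clip}(y_i'),$$
where $\operatorname{clip}$ is the projection onto $[-\kappa,\kappa]$. The output neuron computes $r^{-1/2}\sum_i\xi_i$, and the probe reads this neuron. The first weight matrix has norm $2\kappa=K$, and the second has norm 1.

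**The error.** Let $\xi'$ be the noisy vector obtained when $s$ is replaced by $(1,\dots,1)$. Changing the sign of $s_i$ exchanges the two pairs of neurons, so $\xi$ has the same law as $(s_i\xi_i')_i$. By (11) and the orthogonality of the columns of $H$, the mean squared error of the output is
$$\frac1r\,\mathbb E\langle H_\alpha,\xi'-y\rangle^2=\frac1r\,\mathbb E|\xi'-y|^2 .$$
We bound its square root by the triangle inequality. We use that $\operatorname{clip}$ is 1-Lipschitz and that $(|z|-\kappa)_+\le z^2/(4\kappa)$.

- Each noisy neuron errs by at most $\sqrt2\,\tau$ in $L^2$. The noise therefore contributes at most $2\sqrt2\,\tau$.
- A direct count gives $\mathbb E\operatorname{tr}(VV^T)^2=2r-1$. Hence $\frac1r\mathbb E|y'-y|^2=\frac1r\mathbb E\|V'-V\|_F^2\le2/(16\kappa^2)$.
- Each $y_i$ is a normalized sum of independent signs, so $\mathbb Ey_i^4\le3$ and $\mathbb E(\operatorname{clip}(y_i)-y_i)^2\le3/(16\kappa^2)$.

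The root mean squared error is at most
$$2\sqrt2\,\tau+\frac{\sqrt2+\sqrt3}{2K}\le3\tau+\frac2K,$$
and Chebyshev's inequality gives the stated accuracy.

For the noiseless version, use the activation $a\mapsto\tau\ln(1+e^{a/\tau})$. It differs from ReLU by at most $\tau\ln2$, so the same estimate applies. It is $(1/\tau)$-regular because its derivative is holomorphic and bounded by 1 on the strip $|\operatorname{Im}a|\le\pi\tau/2$. ∎
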